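# Universally Parsimonious Principal Component Filters for Stationary Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic functional principal component analysis gives an optimal linear reduction of a stationary functional time series, but it determines each filter only up to a phase at every frequency. The phase decides how many lags are needed to retain all but a fraction $\varepsilon$ of the filter's energy. We determine how parsimonious the filters can be, without any smoothness condition. First, up to absolute constants in the lag and the tolerance, the least truncation lag over all phases equals that of the eigenprojection, which involves no phase. Second, we construct one filter that comes within a factor of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ of this minimum at all tolerances at once, with constant slack in the tolerance. Third, we prove that this order cannot be improved, so a most parsimonious filter need not exist. In contrast, maximizing the largest filter coefficient, as recently proposed, can require arbitrarily many more lags than necessary. Our filter reduces to a static principal component under weak separability, and its guarantee carries over to estimated spectral densities.

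*Keywords:* Functional time series, dynamic functional principal component analysis, universal functional filter, price of adaptation.

## 1 Introduction

Daily pollution profiles, traffic flows and intraday prices are naturally recorded as sequences of dependent curves, known as functional time series (FTS). Their analysis usually starts by replacing each curve with a few scores. Static functional principal component analysis (FPCA) rebuilds a curve from its own scores. Dynamic FPCA (DFPCA) also uses the scores of neighbouring curves, and it has the least mean squared error among time-invariant linear reductions (Brillinger, 1981; Panaretos and Tavakoli, 2013; Hörmann et al., 2015). Its filters are infinite and must be truncated.

Guo, Tan and Huang (2024) stressed that the truncation lag depends on an arbitrary choice. Each spectral eigenfunction may be multiplied by a frequency-dependent phase, which preserves the full reconstruction but can disperse the filter over many lags. They asked for the most parsimonious expansion and proposed *optimal functional filters*, which maximize the norm of the largest coefficient. Their consistency theory assumes that the maximizer is unique up to sign and has finitely many lags. The criterion has since been extended to multiple series (Guo et al., 2026).

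The same ambiguity has a long history in solid-state physics, where the filters are called Wannier functions. In one dimension they can be chosen to inherit exponential or rapid decay from the eigenprojection (Kohn, 1959; Cornean et al., 2008; Bols, 2026). Their second moment is minimized by parallel transport (Marzari and Vanderbilt, 1997; Gopal and Zhang, 2024). Closest to our work, Sathe and Roy (2023) proved that a finite filter exists exactly when the eigenprojection is a trigonometric polynomial, and that it need not minimize the second moment. In signal processing, Tohidian et al. (2013) aligned phases numerically, and Khattak et al. (2022) proposed an estimate of the filter length.

However, these results concern decay rates, one moment, exactly finite filters or numerical procedures. To our knowledge they leave three questions open. How many lags does a given process need at a given tolerance? Can one phase serve all tolerances? If it cannot do so exactly, what is the price?

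In this work, we answer all three. We express the least truncation lag through the eigenprojection alone. We then construct **universal functional filters**, which compete with every other phase at every tolerance, with constants that depend on neither the process nor the number of components. The price of this adaptivity is $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and we show that it must be paid even for finite moving averages.

The article proceeds as follows. Section 2 states the main results. Section 3 gives the construction and its sample version, and Section 4 establishes the statistical guarantees. Section 5 concludes. All proofs are in the Supplementary Materials at the end.

## 2 A Unified Framework for Filter Length

Let $\mathbb H=L^2([0,1],\mathbb C)$. Consider a real, centred, weakly stationary FTS $\{X_j;j\in\mathbb Z\}$ with spectral density operator $f$, so that $\mathrm E(X_{j+h}\otimes X_j)=\int_{-\pi}^{\pi}e^{\mathrm ih\omega}f(\omega)\,\mathrm d\omega$. All functions of $\omega$ are $2\pi$-periodic. We call $F$ *symmetric* if $F(-\omega)=\overline{F(\omega)}$, that is, if its Fourier coefficients
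$$F[l]=\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)e^{-\mathrm il\omega}\,\mathrm d\omega$$
are real.

Let $P(\omega)$ be the orthogonal projection onto $K$ selected eigenfunctions of $f(\omega)$. In this section we assume only that $P$ is measurable, symmetric and of rank $K$. A *frame* of a rank-$K$ orthogonal projection $Q$ is an isometry $V:\mathbb C^K\to\mathbb H$ with $VV^*=Q$. Let $\mathcal A$ be the set of measurable symmetric $V$ such that $V(\omega)$ is a frame of $P(\omega)$ almost everywhere. Every $V\in\mathcal A$ gives valid filters $\phi_l=V[l]$ and the same reconstruction,
$$\sum_{l\in\mathbb Z}\phi_l\,\xi_{j+l},\qquad \xi_j=\sum_{l\in\mathbb Z}\phi_l^*X_{j-l},\tag{1}$$
whose transfer function is $P$.

For $K=1$, the members of $\mathcal A$ are the functions $\nu\psi$, where $\psi$ is a symmetric unit eigenfunction and $\nu$ is symmetric with modulus one. This is the setting of Guo et al. (2024), and it applies to each component separately. Taking $K>1$ allows several components to be mixed, which is useful when their eigenvalues cross.

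We write $\|F\|$ for the operator norm, $\|F\|_\infty$ for its essential supremum over $\omega$, and
$$|F|^2=K^{-1}\operatorname{tr}(F^*F),\qquad \|F\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}|F(\omega)|^2\,\mathrm d\omega .$$
For scalars, $|\cdot|$ is the modulus. The letter $C$ denotes absolute constants, which may differ between occurrences.

### 2.1 Shortest Functional Filters

Define the tail and the truncation lag of $F$ by
$$t_F(L)=\Big(\sum_{|l|>L}|F[l]|^2\Big)^{1/2},\qquad L_F(\varepsilon)=\min\{L\ge0:t_F(L)^2\le\varepsilon\}.$$
Each $V\in\mathcal A$ has total energy $\sum_l|V[l]|^2=1$, and $L_V(\varepsilon)$ is the truncation rule used by Guo et al. (2024). If the selected eigenvalues lie in $[\underline\eta,\overline\eta]$, restricting the first sum in (1) to $|l|\le L$ causes a mean squared error between $2\pi K\underline\eta\,t_V(L)^2$ and $2\pi K\overline\eta\,t_V(L)^2$. The benchmark for parsimony is therefore
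$$L_{\min}(\varepsilon)=\min_{V\in\mathcal A}L_V(\varepsilon).$$

Neither the largest-coefficient criterion nor the second-moment criterion is guaranteed to come near this benchmark.

**Proposition 1 (Failure of Existing Criteria).** *Let $K=1$, $0<\delta<1/10$ and $N\ge1$. Each of the following holds for some Gaussian FTS with an analytic spectral density of rank one.*

*(a) $L_{\min}(\delta)\le\lceil\delta^{-2}\rceil$, but every maximizer of $\sup_l|V[l]|$ has energy at most $9\delta$ on any set of $N$ lags.*

*(b) $L_{\min}(\delta)=0$, but every minimizer of $\sum_l l^2|V[l]|^2$ has energy at most $\delta$ on any set of $N$ lags.*

Although $L_{\min}$ is defined by a nonconvex problem, its size can be read from the Fourier coefficients of $P$.

**Theorem 1 (Length of the Shortest Filters).** *For every integer $L\ge0$,*
$$t_P(4L)\le4\inf_{V\in\mathcal A}t_V(L),\qquad \inf_{V\in\mathcal A}t_V(9L)\le C\sqrt K\,t_P(L).\tag{2}$$
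*Consequently, for every $\varepsilon>0$,*
$$\tfrac14L_P(16\varepsilon)\le L_{\min}(\varepsilon)\le9L_P\big(\varepsilon/(CK)\big).$$

**Remark.** Theorem 1 is a stable form of the finite-filter criterion of Sathe and Roy (2023). It uses the tail of $P$ at a single lag, and $P$ may be discontinuous. It also bears on the use of future curves. Since $P[-l]=P[l]^*$, the $\|\cdot\|_2$-distance from $P$ to the set of all linear filters that use the entire past and $L$ future curves is $t_P(L)/\sqrt2$. Thus, up to the constants in the theorem, the look-ahead needed to approximate (1) in this norm equals the length of the shortest filter.

### 2.2 Universal Functional Filters

The filter in Theorem 1 changes with the tolerance, and so do its scores. We now ask for one expansion whose truncations are all short. Put
$$\ell(\varepsilon)=\min\{m\ge1:m!\ge1/\varepsilon\},\qquad\text{so that}\quad \ell(\varepsilon)\sim\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\quad(\varepsilon\to0).$$

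**Theorem 2 (Universal Functional Filters).** *For every $P$ there is a filter $U\in\mathcal A$ with the following properties.*

*(a) For an absolute integer $\kappa$ and all integers $L\ge0$ and $m\ge1$,*
$$t_U(\kappa mL)\le C\,t_P(L)+1/m!.\tag{3}$$
*Consequently,*
$$L_U(C\varepsilon)\le C\,\ell(\varepsilon)\,L_{\min}(\varepsilon)\qquad\text{for all }\varepsilon\in(0,1).\tag{4}$$

*(b) Let $\alpha>0$. If some $V\in\mathcal A$ has $t_V(L)\le b(L+1)^{-\alpha}$ for all $L$, then $t_U(L)\le C_\alpha b(L+1)^{-\alpha}$, where $C_\alpha$ depends only on $\alpha$. If some $V\in\mathcal A$ has $t_V(L)=O(e^{-\alpha L})$, then $t_U(L)=O(e^{-\alpha L/C})$.*

*(c) $t_U(0)\le C\,t_P(0)$.*

Part (b) shows that the factor $\ell(\varepsilon)$ disappears for polynomial and exponential rates. Under serial weak separability the eigenfunctions can be chosen independent of frequency (Guo et al., 2024). Then $P$ is constant, and part (c) returns static FPCA. In general the factor in (4) is unavoidable.

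**Theorem 3 (Price of Universality).** *Let $K=1$, $0<\delta<1$ and $N\ge0$. There is $c=c(\delta,N)>0$ such that, for arbitrarily large $n$, some Gaussian moving average of finite order satisfies:*

*(a) $L_{\min}(\delta)=0$, and $L_{\min}(\varepsilon)\le n$ for all $\varepsilon>0$;*

*(b) every $V\in\mathcal A$ with $L_V(1-\delta)\le N$ has $\liminf_{\varepsilon\to0}L_V(\varepsilon)/\ell(\varepsilon)\ge cn$.*

**Remark.** Fix any constant $C_0\ge1$ and any function $g=o(\ell)$. Apply Theorem 3 with $\delta=1/(C_0+1)$ and $N\ge g(\delta)$. For the resulting process, no filter satisfies $L_V(C_0\varepsilon)\le g(\varepsilon)\{L_{\min}(\varepsilon)+1\}$ at all tolerances. Hence the order in (4) is sharp, and no criterion can always produce a most parsimonious expansion.

## 3 Construction and Estimation

If $F$ is a Lipschitz frame of $Q$, differentiating $F=QF$ gives
$$F'=Q'F+FA,\qquad A=F^*F'.\tag{5}$$
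For $K=1$, the function $-\mathrm iA$ is the group delay of the filter. Equation (5) forces $F$ to have a small tail once $Q'$ and $A$ are close to suitably bounded trigonometric polynomials. We arrange this at every scale, changing the frame very little from one scale to the next.

### 3.1 Tracking and Phase Smoothing

The first operation turns an approximate projection or frame into an exact one. Write $[B,Y]=BY-YB$ and $\nabla Y=Y'-BY-YA$. Distances and Lipschitz continuity refer to $|\cdot|$.

**Lemma 1 (Tracking).** *Let $Y$ be symmetric and Lipschitz, and consider either of the following settings.*

*(i) $Y$ is self-adjoint on $\mathbb H$, $B=-A=[Y',Y]$, and $\mathcal O(\omega)$ is the set of rank-$K$ orthogonal projections.*

*(ii) $Y$ maps $\mathbb C^K$ to $\mathbb H$, $Q$ is a symmetric Lipschitz family of rank-$K$ orthogonal projections, $B=[Q',Q]$, and $\mathcal O(\omega)$ is the set of frames of $Q(\omega)$. Here $A$ is any skew-adjoint trigonometric polynomial with $\mathrm iA$ symmetric.*

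*For every integer $L\ge1$ there is a symmetric Lipschitz $Z$ with $Z(\omega)\in\mathcal O(\omega)$, $\|\nabla Z\|_\infty\le L$ and*
$$\|Z-Y\|_2+L^{-1}\|\nabla Z\|_2\le C\big(\|\operatorname{dist}(Y,\mathcal O)\|_2+L^{-1}\|\nabla Y\|_2\big).$$

The second operation removes the high frequencies of the group delay. Gaining regularity by fixing a gauge is a familiar idea in geometric analysis (Uhlenbeck, 1982).

**Lemma 2 (Phase Smoothing).** *Let $Z$ be a symmetric Lipschitz family of isometries, put $a=Z^*Z'$, and suppose $\|a\|_\infty\le n$ for an integer $n\ge1$. There is a symmetric Lipschitz family $\nu$ of $K\times K$ unitary matrices such that $A=(Z\nu)^*(Z\nu)'$ is a trigonometric polynomial of degree at most $400n$, and*
$$\|A\|_\infty\le6n,\qquad n\|\nu-I\|_2+\|A-a\|_2\le C\,t_a(200n).$$

### 3.2 Estimation of Universal Functional Filters

Let $\sigma_L$ be the de la Vallée Poussin mean, which multiplies $F[l]$ by $\min\{1,(2-|l|/L)_+\}$, and let $\sigma_0F=F[0]$.

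**Algorithm 1: Universal Functional Filters**

**Input:** the eigenprojection $P$.

1. Set $L_0=0$, $R_0=P[0]$ and $A_0=0$. Let $F_0$ consist of $K$ leading real orthonormal eigenfunctions of $R_0$, and set $Q_0=F_0F_0^*$.
2. For $k=0,1,2,\ldots$:
   - (a) Let $L_{k+1}$ be the least $L\ge\max(1,16L_k)$ with $t_P(L)\le t_P(L_k)/2$.
   - (b) Apply Lemma 1(i) to $R_{k+1}=\sigma_{L_{k+1}}P$ with $L=L_{k+1}$, and call the result $Q_{k+1}$.
   - (c) Apply Lemma 1(ii) to $F_k$ with $Q=Q_{k+1}$, $A=A_k$ and $L=L_{k+1}$, and call the result $Z$.
   - (d) Apply Lemma 2 to $Z$ with $n=2L_{k+1}$. Set $F_{k+1}=Z\nu$ and $A_{k+1}=F_{k+1}^*F_{k+1}'$.

**Output:** $U=\lim_kF_k$.

The proof of Theorem 2 shows that all steps are well defined and that $\|U-F_k\|_2\le C2^{-k}$.

Given data, let $\hat f$ be any measurable symmetric estimate of $f$ whose values are compact nonnegative operators. For sparse noisy curves one may take the positive part of the estimator of Rubín and Panaretos (2020). We form the corresponding eigenprojection $\hat P$, breaking ties measurably and symmetrically, and apply Algorithm 1 to obtain $\hat U$.

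## 4 Statistical Consistencies

Let $\eta_1(\omega)\ge\eta_2(\omega)\ge\cdots$ be the eigenvalues of $f(\omega)$, and put $\eta_0=\infty$. We need one condition, which identifies $P$.

**Assumption 1 (Separation).** *The selected eigenvalues are $\eta_{k_0+1},\ldots,\eta_{k_0+K}$. At every frequency, both $\eta_{k_0}-\eta_{k_0+1}$ and $\eta_{k_0+K}-\eta_{k_0+K+1}$ are at least $\delta_0>0$.*

Write $S_LF=\sum_{|l|\le L}F[l]e^{\mathrm il\omega}$ and
$$\Delta=\frac3{\delta_0}\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\|\hat f(\omega)-f(\omega)\|^2\,\mathrm d\omega\Big)^{1/2}.$$

**Theorem 4 (Oracle Property).** *Under Assumption 1, the following hold for every sample. Some $V\in\mathcal A$ satisfies $\|\hat U-V\|_2\le\Delta$. Moreover, for an absolute constant $C_1$ and all $\varepsilon\in(0,1)$ with $\varepsilon\ge\Delta^2$, the selected lag $\hat L=L_{\hat U}(C_1\varepsilon)$ satisfies*
$$\hat L\le C\,\ell(\varepsilon)\,L_{\min}(\varepsilon),\qquad \|(S_{\hat L}\hat U)\hat U^*-P\|_2^2\le C\varepsilon .$$

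As in Guo et al. (2024), the population filter $V$ depends on the estimated phase. No filter is assumed to be unique or finite. If $P$ is constant and $\Delta\to0$ in probability, then $\hat L=0$ with probability tending to one at each fixed tolerance.

## 5 Discussion

We have described the extent to which optimality and parsimony can be combined in DFPCA. At one tolerance, the required number of lags is a property of the eigenprojection. Across tolerances the shortest filters can be incompatible, and the worst-case cost of reconciling them has exact order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

Our constants are not optimized, so the upper bounds say little at a tolerance as coarse as $0.2$, and we have not studied Algorithm 1 numerically. We do not know whether the factor $\sqrt K$ in (2) is needed; Theorem 2 has no such factor. For spatially indexed curves, topological obstructions to localized frames arise (Panati, 2007), and different statements will be required.

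## References

Bols, A. (2026). Localization dichotomy for Hall insulators on the lattice. arXiv:2610.08278.

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

Cornean, H. D., Nenciu, A., and Nenciu, G. (2008). Optimally localized Wannier functions for quasi one-dimensional nonperiodic insulators. *J. Phys. A*, 41. arXiv:0709.3392.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Dyn'kin, E. M. (1993). The pseudoanalytic extension. *J. Anal. Math.*, 60:45–70.

Gopal, A. and Zhang, H. (2024). A highly accurate procedure for computing globally optimal Wannier functions in one-dimensional crystalline insulators. arXiv:2409.04369.

Guo, Z., Tan, J., and Huang, H. (2024). A unified principal component analysis for stationary functional time series. arXiv:2408.02343.

Guo, Z., Tan, J., and Huang, H. (2026). A frequency-domain approach for integrating multiple functional time series. arXiv:2603.22719.

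Hörmann, S., Kidziński, Ł., and Hallin, M. (2015). Dynamic functional principal components. *J. R. Stat. Soc. B*, 77:319–348.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

Khattak, F., Proudler, I. K., and Weiss, S. (2022). Support estimation of analytic eigenvectors of parahermitian matrices. *Int. Conf. on Recent Advances in Electrical Engineering and Computer Sciences*.

Kohn, W. (1959). Analytic properties of Bloch waves and Wannier functions. *Phys. Rev.*, 115:809–821.

Marzari, N. and Vanderbilt, D. (1997). Maximally localized generalized Wannier functions for composite energy bands. *Phys. Rev. B*, 56:12847–12865.

Panaretos, V. M. and Tavakoli, S. (2013). Cramér–Karhunen–Loève representation and harmonic principal component analysis of functional time series. *Stochastic Process. Appl.*, 123:2779–2807.

Panati, G. (2007). Triviality of Bloch and Bloch–Dirac bundles. *Ann. Henri Poincaré*, 8:995–1011.

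Rubín, T. and Panaretos, V. M. (2020). Sparsely observed functional time series: estimation and prediction. *Electron. J. Stat.*, 14:1137–1210.

Sathe, P. and Roy, R. (2023). Compact Wannier functions in one dimension. arXiv:2302.11608.

Tohidian, M., Amindavar, H., and Reza, A. M. (2013). A DFT-based approximate eigenvalue and singular value decomposition of polynomial matrices. *EURASIP J. Adv. Signal Process.*, 2013:93.

Uhlenbeck, K. K. (1982). Connections with $L^p$ bounds on curvature. *Comm. Math. Phys.*, 83:31–42.

Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.*, 98:111–150.

Zygmund, A. (1959). *Trigonometric Series*. Cambridge University Press.

## Supplementary Materials

### S1 Preliminaries

We use $|AFB|\le\|A\|\,|F|\,\|B\|$ throughout, and $|F|\le\|F\|$ when $F$ has rank at most $K$. The following inequalities are classical (Zygmund, 1959; DeVore and Lorentz, 1993). Their operator versions follow from Parseval's identity or by testing against unit vectors.

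- The mean $\sigma_L$ is convolution with a real even kernel of $L^1$ norm at most 3. Also, $\sigma_LF$ has degree at most $2L$, and $\|F-\sigma_LF\|_2\le t_F(L)$.
- *Bernstein.* If $F$ has degree at most $n$, then $\|F'\|_2\le n\|F\|_2$, $\|F'\|_\infty\le n\|F\|_\infty$ and $\|F(\omega+\mathrm iy)\|\le e^{n|y|}\|F\|_\infty$.
- *Bohr–Favard.* If $S_nb=0$, the mean-zero primitive $\gamma$ of $b$ satisfies $\|\gamma\|_2\le\|b\|_2/n$ and $\|\gamma\|_\infty\le\pi\|b\|_\infty/(2n)$.

For $R=\sigma_LP$ put $D=R^2-R$. Since $D=R(R-P)-(R-P)(I-P)$,
$$\|R\|_\infty\le3,\qquad\|R-P\|_2\le t_P(L),\qquad\|D\|_2\le4t_P(L).\tag{S1}$$

If $G$ is a frame of $Q$, a frame of $Q$ nearest to $Y$ is $GW$, where $W$ is a unitary polar factor of $G^*Y$. It can be chosen measurably, and it can be chosen real when $Q$ and $Y$ are real. If $Y$ is itself a frame of $\tilde Q$, and $\theta_i$ are the principal angles between the two ranges, then
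$$|GW-Y|^2=\frac2K\sum_i(1-\cos\theta_i)\le\frac2K\sum_i\sin^2\theta_i=|Q-\tilde Q|^2.\tag{S2}$$
For symmetric families we make this choice on $(0,\pi)$ and extend it by symmetry.

The projection $Q_0$ in Algorithm 1 is a rank-$K$ projection nearest to $P[0]$. Comparing it with $P(\omega)$ gives
$$|Q_0-P[0]|\le t_P(0),\qquad\|Q_0-P\|_2\le2t_P(0).\tag{S3}$$

**Lemma S1.** *Let $M\ge2$, let $m\ge1$ and $j$ be integers, and let $\theta$ be a real trigonometric polynomial of degree $d\le m/M$. Then*
$$\Big|\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i\{j\omega+\theta(\omega)+M\sin m\omega\}}\,\mathrm d\omega\Big|\le CM^{-1/3}.$$

*Proof.* The derivative of the phase is $Mm(v+\cos m\omega)$, where $v=(j+\theta')/(Mm)$. It is a trigonometric polynomial of degree exactly $m$. Put $\eta=M^{-2/3}$ and $E=\{|v+\cos m\omega|\le\eta\}$.

The complement of $E$ splits into at most $Cm$ intervals on which the derivative is monotone and has modulus at least $\eta Mm$. By van der Corput's first-derivative bound, each contributes at most $C/(\eta Mm)$. Their total is at most $CM^{-1/3}$.

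Clip $v$ to $[-2,2]$, which does not change it on $E$. The clipped function has at most $2d$ monotone arcs, so its total variation is at most $8d$. It therefore oscillates by more than $\eta$ on at most $8d/\eta$ of the $m$ periods of $\cos m\omega$. On each remaining period, membership in $E$ confines $\cos m\omega$ to an interval of length $3\eta$. Hence $E$ has measure at most $C\{d/(m\eta)+\sqrt\eta\}\le CM^{-1/3}$. ∎

### S2 Proof of Proposition 1

Let $\{e_l\}$ be real orthonormal functions and $u(\omega)=e^{\mathrm iM\sin\omega}$. By Lemma S1, $|u[l]|\le CM^{-1/3}$ for all $l$. For a symmetric analytic unit vector $\psi$ and independent standard normal variables $\xi_j$, the process $X_j=\sum_l\psi[l]\xi_{j+l}$ has spectral density $\psi\psi^*/(2\pi)$. It thus suffices to specify $\psi$.

(a) Put $n=\lceil\delta^{-2}\rceil$ and
$$\psi(\omega)=\Big(\frac{1-\delta}{2n+1}\Big)^{1/2}\sum_{|l|\le n}e^{\mathrm il\omega}e_l+\sqrt\delta\,u(\omega)e_{n+1}.$$
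Then $t_\psi(n)^2\le\delta$. For any phase $\nu$,
$$|(\nu\psi)[l]|^2=\frac{1-\delta}{2n+1}\sum_{|h|\le n}|\nu[l-h]|^2+\delta\,|(\nu u)[l]|^2.\tag{S4}$$
Maximizers exist, because the problem amounts to maximizing $\int|\langle v,\psi\rangle|$ over real unit vectors $v$ in a finite-dimensional space.

The choice $\nu=\bar u$ gives at least $\delta$ in (S4) at $l=0$. After a shift and a change of sign, any maximizer therefore has $(\nu u)[0]>0$ and
$$(\nu u)[0]^2\ge1-\frac1{(2n+1)\delta}\ge1-\frac\delta2 .$$
Hence $\|\nu-\bar u\|_2^2=2-2(\nu u)[0]\le\delta$. By (S4), the energy of $\bar u\psi$ on any $N$ lags is at most $\delta+CNM^{-2/3}$, which is at most $2\delta$ for large $M$. The energy of $\nu\psi$ on those lags is then at most $(\sqrt{2\delta}+\sqrt\delta)^2\le9\delta$.

(b) Take $\psi=\sqrt{1-\delta}\,e_1+\sqrt\delta\,ue_2$, so that $t_\psi(0)^2\le\delta$. A filter with finite second moment has the form $e^{\mathrm i\vartheta}\psi$ with $\vartheta$ absolutely continuous. Its second moment is the mean of
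$$(1-\delta)\vartheta'^2+\delta(\vartheta'+M\cos\omega)^2,$$
which is minimized exactly when $\vartheta'=-\delta M\cos\omega$. The minimizers are thus
$$\pm\big\{\sqrt{1-\delta}\,e^{-\mathrm i\delta M\sin\omega}e_1+\sqrt\delta\,e^{\mathrm i(1-\delta)M\sin\omega}e_2\big\}.$$
By Lemma S1, their coefficients tend to zero uniformly as $M\to\infty$. ∎

### S3 Proof of Theorem 1

For $V\in\mathcal A$ put $s=\sigma_LV$. Then $ss^*$ has degree at most $4L$, and $P-ss^*=(V-s)V^*+s(V-s)^*$. This gives the first inequality in (2). For $L=0$, the second follows from (S2) and (S3).

Now let $L\ge1$, fix any $\rho>t_P(L)$, and take $R$ and $D$ as in (S1). We build a holomorphic frame on a complex region where $R$ is nearly a projection, and then cut it off.

**Step 1: the region.** Extend $R$ and $D$ to $\zeta=\omega+\mathrm iy$. Where $\|D\|<1/4$, define
$$\Pi=\tfrac12I+(R-\tfrac12I)(I+4D)^{-1/2}$$
by the binomial series. It is holomorphic, and $\Pi^2=\Pi$ because $(2R-I)^2=I+4D$. Outside the closed set $\mathcal B=\{\zeta:\|D(\zeta)\|\ge1/8\}$ we have
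$$\|\Pi(\zeta)\|\le\tfrac12+\sqrt2\,\big(3e^{2L|y|}+\tfrac12\big)\le6e^{2L|y|}.\tag{S5}$$

At real points outside $\mathcal B$, $\Pi$ is the spectral projection of $R$ for $(1/2,\infty)$. There $|\Pi-R|\le2|D|$, since $\operatorname{dist}(x,\{0,1\})\le2|x^2-x|$ for real $x$. By Weyl's inequality, its rank is $K$ whenever $\|R-P\|<1/2$.

Choose $h_0>0$ with $\rho^2e^{10Lh_0}\ge1$. For real $\omega\notin\mathcal B$ with $\operatorname{rank}\Pi(\omega)=K$, put $h(\omega)=\min\{\operatorname{dist}(\omega,\mathcal B),h_0\}$. At other real points put $h(\omega)=0$. The rank is constant on each component of $\mathbb R\setminus\mathcal B$, so $h$ is 1-Lipschitz. It is also even and periodic. We claim that
$$\operatorname{meas}\{\omega\in[-\pi,\pi]:h(\omega)\le r\}\le CK\rho^2e^{10Lr},\qquad r\ge0.\tag{S6}$$

This is immediate for $r\ge h_0$, so let $r<h_0$. Points of the wrong rank have $|R-P|^2\ge1/(4K)$, so their measure is at most $CK\rho^2$. Every other point of the set lies within distance $r$ of $\mathcal B$. Since $\|D\|^2$ is subharmonic, its integral over the square of half-side $r+1/L$ centred at such a point is at least $\pi/(64L^2)$. On the other hand, $D$ has degree at most $4L$, so Parseval's identity gives
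$$\int_{-\pi}^{\pi}\|D(\omega+\mathrm iy)\|^2\,\mathrm d\omega\le CK\rho^2e^{8L|y|}.$$
Integrating over the centres of the squares bounds their measure by $CK\rho^2(1+Lr)^2e^{8Lr}$. This proves (S6).

Put $\Omega=\{\omega+\mathrm iy:|y|<h(\omega)\}$. This set avoids $\mathcal B$, and $\Pi$ and $\Pi'$ are bounded on it.

**Step 2: a frame of controlled growth.** Let $\mathcal I$ be a component of $\{h>0\}$. It is a bounded interval or all of $\mathbb R$. The part $\Omega_{\mathcal I}$ of $\Omega$ over $\mathcal I$ is simply connected, and so is its upper half $\Omega_{\mathcal I}^+$.

Fix $\omega_0\in\mathcal I$ and a frame $G_0$ of $\Pi(\omega_0)$. Following Kato (1966, II.4.2), solve $T'=[\Pi',\Pi]T$ with $T(\omega_0)=I$. Then $T\Pi(\omega_0)T^{-1}=\Pi$, and $T$ is unitary on $\mathcal I$. Grönwall's inequality on vertical segments shows that $T$ and $T^{-1}$ are bounded on $\Omega_{\mathcal I}$. Put $G=TG_0$ and $\tilde G=G_0^*T^{-1}$. Then $G\tilde G=\Pi$, and $\tilde G=G^*$ on $\mathcal I$.

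We use the factorization theorem of Wiener and Masani (1957): *a measurable positive definite matrix function on the unit circle that is bounded and has bounded inverse equals $O^*O$ almost everywhere, where $O$ and $O^{-1}$ are bounded and holomorphic in the disc; such an $O$ is unique up to a constant unitary left factor.*

Identify $\Omega_{\mathcal I}^+$ with the disc by a Riemann map. Bounded holomorphic functions with values in a Hilbert space then have nontangential boundary values almost everywhere, and they are the Poisson integrals of these values. Factor the boundary values of $G^*G$ as $O^*O$, and set
$$F=GO^{-1},\qquad E=O\tilde G .$$
The boundary values of $F$ are isometries, so $\|F\|\le1$ in $\Omega_{\mathcal I}^+$. Since $FE=\Pi$, they also give $\|e^{2\mathrm iL\zeta}E\|\le6$ on the boundary, by (S5). Hence $\|E\|\le6e^{2Ly}$ in $\Omega_{\mathcal I}^+$.

The Riemann map extends conformally across $\mathcal I$ by reflection, so boundary values there are vertical limits at Lebesgue almost every point. On $\mathcal I$ we have $O^*O=I$, and therefore $E^*=GO^*=F$. By Morera's theorem, setting $F(\zeta)=E(\bar\zeta)^*$ for $y<0$ extends $F$ holomorphically to $\Omega_{\mathcal I}$. The extension is a frame of $\Pi$ on $\mathcal I$ and satisfies $\|F\|\le6e^{2L|y|}$.

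**Step 3: periodicity and symmetry.** By the uniqueness of $O$, Step 2 determines $F$ on $\Omega_{\mathcal I}$ up to a constant unitary right factor. The construction is invariant under translation by $2\pi$ and under $F(\zeta)\mapsto\overline{F(-\bar\zeta)}$.

Suppose the components are bounded. Choose $F$ on one component in each orbit of these operations, and transport it to the others. A component can be fixed only by a reflection about a multiple of $\pi$. In that case $\Pi$ is real at its midpoint, and we normalize $F$ to be real there. Uniqueness then shows that $F$ equals its reflection.

If $\mathcal I=\mathbb R$, normalize $F(0)$ to be real. Then $F$ is symmetric, and $F(\zeta+2\pi)=F(\zeta)W$ for a unitary $W$. Symmetry gives $W=\overline W^{-1}=W^{\mathsf T}$. Thus $W=e^{2\pi\mathrm iS}$ for a real matrix $S=S^{\mathsf T}$ with $\|S\|\le1/2$. Replace $F$ by $Fe^{-\mathrm i\zeta S}$.

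In both cases $F$ is now periodic and holomorphic on $\Omega$, with $\|F\|\le6e^{3L|y|}$. At the real points of $\Omega$ it is a symmetric frame of $\Pi$.

**Step 4: the tail.** We argue as in the method of pseudoanalytic extension (Dyn'kin, 1993). Put
$$\chi(\omega,y)=\min\big\{1,\big(L(h(\omega)-|y|)-1\big)_+\big\},$$
and let $g=\chi F$, extended by zero outside $\Omega$. This function is Lipschitz, periodic in $\omega$, and zero for $|y|\ge h_0$. Since $F$ is holomorphic,
$$w:=(\partial_y-\mathrm i\partial_\omega)g=F\,(\partial_y-\mathrm i\partial_\omega)\chi .$$
Thus $|w|\le CLe^{3L|y|}$, and $w$ vanishes unless $h(\omega)\le|y|+2/L$. By (S6),
$$\|w(\cdot,y)\|_2\le CL\sqrt K\rho\,e^{8L|y|}.$$

The Fourier coefficients in $\omega$ satisfy $\partial_y(e^{ly}g[l])=e^{ly}w[l]$. Integrate over $y<0$ when $l>0$, and over $y>0$ when $l<0$. Minkowski's inequality gives
$$t_{g(\cdot,0)}(9L)\le\int_{\mathbb R}e^{-9L|y|}\|w(\cdot,y)\|_2\,\mathrm dy\le C\sqrt K\rho .$$

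Finally, let $V(\omega)$ be a frame of $P(\omega)$ nearest to $g(\omega,0)$. Where $h\ge2/L$, (S2) gives $|V-g|\le|P-R|+2|D|$. Elsewhere $|V-g|\le2$, and this set has measure at most $CK\rho^2$ by (S6). Hence $t_V(9L)\le C\sqrt K\rho$. Letting $\rho$ decrease to $t_P(L)$ proves (2). The bounds on $L_{\min}$ follow from the definitions, after enlarging $C$. ∎

### S4 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* On $[0,\pi]$, solve $T_1'=BT_1$ and $T_2'=T_2A$ with $T_1(0)=T_2(0)=I$. Both solutions are unitary, and $\mathcal O(\omega)=T_1\mathcal O(0)T_2$. In case (i) this holds because $T_2=T_1^*$, and in case (ii) because $T_1Q(0)T_1^*=Q$. Writing $Y=T_1\tilde YT_2$, we have $\nabla Y=T_1\tilde Y'T_2$. It therefore suffices to approximate $\tilde Y$ by a path in the fixed set $\mathcal O(0)$.

Any $z_0,z_1\in\mathcal O(0)$ can be joined by a path $z:[0,1]\to\mathcal O(0)$ with
$$\|z'\|\le\pi,\qquad|z'|\le\tfrac\pi2|z_1-z_0|.$$
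For projections, rotate through the principal angles. For frames, use $z(s)=z_0\exp\{s\log(z_0^*z_1)\}$ with eigenvalue arguments in $(-\pi,\pi]$.

At each node $\omega_j=\pi j/L$, $0\le j\le L$, choose $z_j\in\mathcal O(0)$ with
$$|z_j-\tilde Y(\omega_j)|\le2\operatorname{dist}\{\tilde Y(\omega_j),\mathcal O(0)\}.$$
At $0$ and $\pi$ we can arrange that $T_1z_jT_2$ is real, since $Y$ is real there. In case (ii), use the real nearest frame from Section S1. In case (i), the distance to $\mathcal O$ is approached by projections onto $K$ members of a real eigenbasis of $Y$, and we take $Y$ itself if the distance is zero.

Join consecutive points by the paths above, rescaled to cells of length $\pi/L$, to obtain $\tilde Z$. Put $Z=T_1\tilde ZT_2$. Then $\|\nabla Z\|_\infty\le L$. For the cell $\mathcal I_j=[\omega_j,\omega_{j+1}]$, let
$$d_j=\frac L\pi\int_{\mathcal I_j}\operatorname{dist}(Y,\mathcal O)+\int_{\mathcal I_j}|\nabla Y|.$$
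On this cell, both the distance from $\tilde Y$ to $\mathcal O(0)$ and the oscillation of $\tilde Y$ are at most $d_j$. Hence $|z_{j+1}-z_j|\le5d_j$, and $|Z-Y|+L^{-1}|\nabla Z|\le Cd_j$ throughout the cell. Squaring, integrating and applying the Cauchy–Schwarz inequality to $d_j$ gives the stated bound on $[0,\pi]$.

Since $Z(0)$ and $Z(\pi)$ are real, $Z$ has a symmetric periodic Lipschitz extension. The bounds persist because $\nabla Z(-\omega)=-\overline{\nabla Z(\omega)}$. ∎

*Proof of Lemma 2.* Let $\mathcal X$ be the set of measurable skew-adjoint matrix functions $b$ such that $\mathrm ib$ is symmetric, $S_{200n}b=0$ and $\|b\|_\infty\le8n$. It is complete under $\|\cdot\|_\infty$. The mean-zero primitive $\gamma$ of $b\in\mathcal X$ is symmetric and skew-adjoint, with
$$\|\gamma\|_\infty\le\frac{\|b\|_\infty}{100n}\le0.08,\qquad\|\gamma\|_2\le\frac{\|b\|_2}{200n}.$$

For $\nu=e^\gamma$ we have $(Z\nu)^*(Z\nu)'=a+b+\mathcal N(b)$, where
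$$\mathcal N(b)=e^{-\gamma}ae^{\gamma}-a+\int_0^1\big(e^{-s\gamma}be^{s\gamma}-b\big)\,\mathrm ds .$$
The exponential is 1-Lipschitz on skew-adjoint matrices in both $\|\cdot\|$ and $|\cdot|$. Also $2\|a\|_\infty+\|b\|_\infty\le10n$. It follows that
$$\|\mathcal N(b)\|_\infty\le10n\|\gamma\|_\infty\le n,\qquad\|\mathcal N(b)\|_2\le10n\|\gamma\|_2\le\|b\|_2/20,$$
and, for $b,\tilde b\in\mathcal X$,
$$\|\mathcal N(b)-\mathcal N(\tilde b)\|_\infty\le10n\|\gamma-\tilde\gamma\|_\infty+0.08\|b-\tilde b\|_\infty\le0.18\|b-\tilde b\|_\infty .$$

The operator $I-\sigma_{200n}$ has norm at most 4 under $\|\cdot\|_\infty$. Hence
$$b\mapsto-(I-\sigma_{200n})\{a+\mathcal N(b)\}$$
maps $\mathcal X$ into itself and is a contraction. At its fixed point, $A=\sigma_{200n}\{a+\mathcal N(b)\}$, which has degree at most $400n$ and norm at most $6n$. Moreover, $\|b\|_2\le t_a(200n)+\|b\|_2/20$. The remaining bound follows from $\|\nu-I\|_2\le\|\gamma\|_2$ and $A-a=b+\mathcal N(b)$. ∎

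### S5 Proof of Theorem 2

We analyse Algorithm 1. Write $\rho_k=t_P(L_k)$, so that $\rho_{k+1}\le\rho_k/2$. The choice of scales gives
$$16L<L_{k+1}\quad\Longrightarrow\quad\rho_k\le2t_P(L).\tag{S7}$$
This is clear if $L\le L_k$. Otherwise the minimality of $L_{k+1}$ gives $t_P(16L)>\rho_k/2$.

**Step 1: the projections.** We claim that
$$\|Q_k-R_k\|_2\le C\rho_k,\qquad\|Q_k'\|_\infty\le CL_k,\qquad\|Q_k'-R_k'\|_2\le CL_k\rho_k.\tag{S8}$$
For $k=0$ this follows from (S3). For $k\ge1$, drop the index and put $B=[R',R]$, so that $\|R'\|_\infty\le6L$ and $\|B\|_\infty\le CL$. The identities $D'=R'R+RR'-R'$ and $RR'R=RD'-DR'$ give
$$-\nabla R=[B,R]-R'=R'D+3DR'+D'-2RD'.$$
By (S1) and Bernstein's inequality, $\|\nabla R\|_2\le CL\rho$. Also $\operatorname{dist}(R,\mathcal O)\le|R-P|$. Lemma 1 now gives (S8), because
$$Q'=\nabla Q+[B,Q],\qquad Q'-R'=\nabla Q-\nabla R+[B,Q-R].$$

The difference $R_{k+1}-R_k$ has degree at most $2L_{k+1}$ and norm at most $2\rho_k$. Therefore (S8) implies
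$$\|Q_{k+1}-Q_k\|_2+L_{k+1}^{-1}\|Q_{k+1}'-Q_k'\|_2\le C\rho_k.\tag{S9}$$

**Step 2: the frames.** We show by induction that $F_k$ is a symmetric Lipschitz frame of $Q_k$ with
$$\deg A_k\le800L_k,\qquad\|A_k\|_\infty\le12L_k.\tag{S10}$$
This holds for $k=0$. Assume it for $k$. Every differentiable family of projections satisfies $QQ'Q=0$. Thus, in step (c) of the algorithm, (5) gives
$$\nabla F_k=\big([Q_k',Q_k]-[Q_{k+1}',Q_{k+1}]\big)F_k .$$
By (S8) and (S9), $\|\nabla F_k\|_2\le CL_{k+1}\rho_k$. By (S2) and (S9), $\|\operatorname{dist}(F_k,\mathcal O)\|_2\le C\rho_k$. Lemma 1 yields
$$\|Z-F_k\|_2\le C\rho_k,\qquad\|\nabla Z\|_2\le CL_{k+1}\rho_k,\qquad\|\nabla Z\|_\infty\le L_{k+1}.$$

Using $QQ'Q=0$ again, we find $a=Z^*Z'=A_k+Z^*\nabla Z$. Hence $\|a\|_\infty\le12L_k+L_{k+1}\le2L_{k+1}$, so Lemma 2 applies with $n=2L_{k+1}$. Since $\deg A_k\le200n$, we have $t_a(200n)\le\|\nabla Z\|_2$. Lemma 2 gives (S10) for $k+1$, together with
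$$\|F_{k+1}-F_k\|_2\le C\rho_k,\qquad\|A_{k+1}-A_k\|_2\le CL_{k+1}\rho_k.\tag{S11}$$
None of these constants depends on $k$ or $K$.

It follows that $F_k$ converges in $\|\cdot\|_2$ to a symmetric $U$, with
$$\|U-F_k\|_2\le C\rho_k.\tag{S12}$$
Since $Q_k\to P$, passing to an almost everywhere convergent subsequence shows that $U\in\mathcal A$. Taking $k=0$ in (S12) proves (c), and also (3) for $L=0$.

**Step 3: a recursion for the tail.** Put $\kappa=12800$, and let $L\ge1$ and $N\ge\kappa L$. Take the largest $k$ with $L_k\le16L$. By (S7), $\rho_k\le2t_P(L)$. Equation (5) can be written as
$$F_k'=R_k'F_k+F_kA_k+(Q_k'-R_k')F_k.\tag{S13}$$
Both $R_k'$ and $A_k$ have degree at most $\kappa L$, and their norms $\|\cdot\|_\infty$ sum to at most $18L_k\le288L$. In the first two terms of (S13), the part $S_{N-\kappa L}F_k$ therefore contributes nothing beyond lag $N$. Hence
$$N\,t_{F_k}(N)\le t_{F_k'}(N)\le288L\,t_{F_k}(N-\kappa L)+CL\rho_k .$$
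By (S12),
$$t_U(N)\le\frac{288L}{N}\,t_U(N-\kappa L)+C\,t_P(L).\tag{S14}$$

For $N=\kappa mL$, the coefficient $288L/N$ is at most $1/(2m)$. Starting from $t_U(0)\le1$, induction on $m$ proves (3). To obtain (4), take $L=4L_{\min}(\varepsilon)$ and $m=\ell(\varepsilon)$. Then $t_P(L)\le4\sqrt\varepsilon$ by (2), and $1/m!\le\sqrt\varepsilon$.

**Step 4: regular rates.** In the polynomial case, (2) gives $t_P(L)\le C_\alpha b(L+1)^{-\alpha}$. Put $\eta=2^{-\alpha-1}/\kappa$ and $x_N=N^\alpha t_U(N)$. For $N\ge1/\eta$, apply (S14) with $L=\lfloor\eta N\rfloor$. Since $N/2\le N-\kappa L<N$, we get
$$x_N\le\tfrac12x_{N-\kappa L}+C_\alpha b .$$
For $N<1/\eta$, part (c) gives $t_U(N)\le C_\alpha b$. Induction on $N$ proves the claim.

In the exponential case, $t_P(L)=O(e^{-\alpha L/4})$, and (S7) gives $\rho_k=O(e^{-\alpha L_{k+1}/64})$. By (S10) and (S11), $A_k$ converges uniformly on the strip $|y|<\alpha/(5\kappa)$ to a holomorphic function $A$. The function $P$ is also holomorphic there. Passing to the limit in (S13) gives $U'=P'U+UA$ in the sense of distributions. Solutions of this linear equation extend holomorphically to the strip, so $t_U(L)=O(e^{-\alpha L/(6\kappa)})$. ∎

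### S6 Proof of Theorem 3

**Step 1: the process.** Choose $M\ge2$ with $C\sqrt{2N+1}\,M^{-1/3}\le\sqrt\delta/4$, where $C$ is the constant in Lemma S1. Put $u(\omega)=e^{\mathrm iM\sin\omega}$. Let $p$ be a Fejér mean of $u$ with $\|u-p\|_\infty\le\delta/8$, and let $n_0\ge1$ bound its degree. Then $p$ has real coefficients and $|p|\le1$.

The function $1-|p|^2$ is an even nonnegative trigonometric polynomial of degree at most $2n_0$. By the Fejér–Riesz theorem and a shift, it equals $|q|^2$ for some $q$ with real coefficients and degree at most $n_0$. For any integer $m\ge1$, put $n=mn_0$, $u_m(\omega)=u(m\omega)$ and
$$\psi(\omega)=p(m\omega)e_1+q(m\omega)e_2 .$$
This is a symmetric unit vector of degree at most $n$. It defines a Gaussian moving average as in Section S2. Pointwise,
$$|\psi-u_me_1|^2=2-2\operatorname{Re}\{\overline{u_m}\,p(m\,\cdot)\}\le\delta/4 .$$
The filters $\overline{u_m}\psi$ and $\psi$ therefore prove (a).

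**Step 2: the phase is far from simple phases.** Let $V=\nu\psi$ satisfy $L_V(1-\delta)\le N$. Then $\|S_NV\|_2\ge\sqrt\delta$, so $\|S_N(\nu u_m)\|_2\ge\sqrt\delta/2$.

Put $d=\lfloor m/M\rfloor$. Let $\mathcal E$ be the set of functions $e^{\mathrm i(j\omega+\theta)}$, where $j\in\mathbb Z$ and $\theta$ is a real trigonometric polynomial of degree at most $d$. By Lemma S1, $\|S_N(vu_m)\|_2\le\sqrt\delta/4$ for every $v\in\mathcal E$. Hence
$$\inf_{v\in\mathcal E}\|\nu-v\|_2\ge\sqrt\delta/4.\tag{S15}$$

**Step 3: such a phase cannot have a very thin tail.** We claim that
$$t_\nu(L)>L^{-5L/(d+1)}\quad\text{for all sufficiently large }L.\tag{S16}$$
Suppose this fails at a large $L$. Regard $s=S_L\nu$ as a Laurent polynomial in $z=e^{\mathrm i\omega}$. Since $|\nu|=1$, each of the $4L+1$ coefficients of $|s|^2-1$ has modulus at most $2t_\nu(L)$. Put $r=L^{-2/(d+1)}$. For $r\le|z|\le1/r$,
$$\big|s(z)\overline{s(1/\bar z)}-1\big|\le2(4L+1)\,t_\nu(L)\,r^{-2L}\le2(4L+1)L^{-L/(d+1)}<1 .$$

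Thus $s$ has no zero in this annulus, and we can write
$$s(z)=c_0z^j\prod_i(1-a_iz^{\pm1})$$
with at most $2L$ factors and $|a_i|<r$. Expand the logarithm of each factor on $|z|=1$. The terms of order greater than $d$ have total modulus at most $2Lr^{d+1}/(1-r)\le4/L$. Hence $s/|s|$ is uniformly within $4/L$ of a member of $\mathcal E$. Also $\|\nu-s/|s|\,\|_2\le2t_\nu(L)$. For large $L$ this contradicts (S15), which proves (S16).

**Step 4: conclusion.** Since $\nu=\psi^*V$ and $\psi$ is a unit vector of degree at most $n$, we have $t_\nu(L+n)\le t_V(L)$. By (S16), $t_V$ never vanishes, so $L_V(\varepsilon)\to\infty$ as $\varepsilon\to0$. Applying (S16) at $L=L_V(\varepsilon)+n$ gives
$$L\log L>\frac{d+1}{10}\log\frac1\varepsilon$$
for small $\varepsilon$. Therefore
$$\liminf_{\varepsilon\to0}\frac{L_V(\varepsilon)}{\ell(\varepsilon)}\ge\frac{d+1}{10}\ge\frac{n}{10Mn_0}.$$
Both $M$ and $n_0$ depend only on $\delta$ and $N$, so (b) follows. ∎

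### S7 Proof of Theorem 4

We begin with the usual Davis–Kahan argument at a fixed frequency. Suppose $\|\hat f-f\|\le\delta_0/2$. By Weyl's inequality, each selected eigenvalue $\eta_k$ of $f$ is at distance at least $\delta_0/2$ from each unselected eigenvalue $\hat\eta_i$ of $\hat f$, including zero eigenvalues. The corresponding eigenfunctions satisfy
$$\langle\hat\psi_i,(\hat f-f)\psi_k\rangle=(\hat\eta_i-\eta_k)\langle\hat\psi_i,\psi_k\rangle .$$
Summing squared moduli gives
$$|\hat P-P|=\sqrt2\,|(I-\hat P)P|\le2\sqrt2\,\|\hat f-f\|/\delta_0 .$$
The same bound holds when $\|\hat f-f\|>\delta_0/2$, since $|\hat P-P|\le\sqrt2$. Hence $\|\hat P-P\|_2\le\Delta$, and (S2) provides $V\in\mathcal A$ with $\|\hat U-V\|_2\le\Delta$.

Now put $L=4L_{\min}(\varepsilon)$. By (2), $t_{\hat P}(L)\le t_P(L)+\Delta\le5\sqrt\varepsilon$. Applying (3) to $\hat P$ with $m=\ell(\varepsilon)$ gives $t_{\hat U}(\kappa mL)^2\le C_1\varepsilon$ for an absolute constant $C_1$. Thus $\hat L\le4\kappa\,\ell(\varepsilon)L_{\min}(\varepsilon)$. Finally, since $\hat U\hat U^*=\hat P$,
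$$\|(S_{\hat L}\hat U)\hat U^*-P\|_2\le t_{\hat U}(\hat L)+\|\hat P-P\|_2\le(\sqrt{C_1}+1)\sqrt\varepsilon .$$
This completes the proof. ∎
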